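# Mirror Descent Realizability in Nash Preference Optimization: Zero Queries or Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for Nash learning from human feedback (NLHF) avoid fitting a preference model. Their guarantees assume instead that the policy class represents exact mirror descent updates. Nan, Li, Kroer and Lin (2026) take a finite class that is closed under the update outside an $\varepsilon$-neighborhood of the equilibrium, and obtain $\widetilde O(\sqrt T)$ regret by adversarial exploration. We ask how much preference feedback this assumption actually requires.

First, we show that it requires none. The class alone determines a policy with duality gap $O(\varepsilon\beta^{-4}\log(e|\Pi|))$, where $\beta$ is the KL-regularization parameter. In their regime $\varepsilon=O(1/T)$, this removes the factor $\sqrt T$ and the exploration coefficient from the regret bound. For one prompt and small $\varepsilon$, the optimal zero-query gap is $\Theta(\varepsilon/\beta)$.

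We then allow the class merely to *contain* a closed class, which amounts to containing the equilibrium and the exact mirror descent trajectory. Now every algorithm needs $e^{\Omega(1/\beta)}$ queries to reach a constant gap, even when the log-size and the exploration coefficient of the class are polynomial in $1/\beta$. This exponent is optimal.

## 1 Introduction

NLHF aligns a language model by seeking the equilibrium of a KL-regularized game whose payoff is a pairwise preference (Munos et al., 2024). Its most convenient algorithms fit each new policy directly to a mirror descent update of the previous one (Rosset et al., 2024; Zhang et al., 2025). These algorithms have no preference model, so their statistical assumptions concern the policy class.

Nan et al. (2026) proved the first online guarantee for such a method without an exponential dependence on $1/\beta$. Their algorithm, Exploratory Nash Preference Optimization (ENPO), has regret polynomial in $1/\beta$, $\log|\Pi|$ and a sequential extrapolation coefficient (SEC). The guarantee rests on *mirror descent realizability*: the class is finite, and it contains the exact update of each member that is not yet close to equilibrium.

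The corresponding reward-based result asks only that the class contain the optimal policy (Xie et al., 2025). That assumption survives when policies are added to the class. Closure does not, because it ties every member to the unknown preferences. A learner who is handed a closed class may therefore know a good deal before it starts. This suggests a question: *how many preference queries does mirror descent realizability require, and does the answer survive enlarging the class?*

One feature of the dynamics governs both parts. Mirror descent moves every policy toward the equilibrium, but it need not move two policies toward each other. For closed classes we must find a regime in which two trajectories do merge. For enlarged classes we build games in which they keep separating for a long time.

**Contributions.**

1. We show that a finite closed class identifies the equilibrium without any query (Theorem 3.2). Under the assumptions of ENPO, the resulting regret is $O(\beta^{-4}\log(e|\Pi|))$. For one prompt, the guarantee is optimal up to a constant (Proposition 3.3).
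2. We show that if the class only contains a closed class, the query complexity is $e^{\Theta(1/\beta)}$ in the worst case, even with small SEC (Theorem 4.1). Hence no exploration mechanism can extend the ENPO guarantee to classes that represent the whole exact trajectory.

**Related work.** The closest work is Nan et al. (2026), whose setting and stepsize we use. Their assumption relaxes one of Huang et al. (2025) so as to admit finite classes. Their exponential lower bound concerns one algorithm, INPO (Zhang et al., 2025), whereas ours concerns all algorithms.

Closure conditions are known not to be preserved when a class grows. See Chen and Jiang (2019) for Bellman completeness and Sherman et al. (2025) for policy mirror descent. We know of no earlier result showing that closure identifies the solution, or that representing the full trajectory is insufficient. Appendix A discusses other work and the origins of our tools.

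## 2 Preliminaries and technical background

**Preference games.** Prompts and responses range over finite sets. The prompt distribution $\rho$, the reference policy $\pi_{\rm ref}$ and the members of the class $\Pi$ have full support. A *game* $A$ assigns to each prompt $x$ the antisymmetric matrix $A_x(y,y')=P(y\succ y'\mid x)-\frac12$, whose entries lie in $[-\frac12,\frac12]$. Write $\mathrm{kl}$ for the divergence at one prompt and $\mathrm{KL}$ for its average over $\rho$. Define

$$J_A(\nu,\pi)=\tfrac12+\mathbb E_x\langle\nu_x,A_x\pi_x\rangle-\beta\,\mathrm{KL}(\nu\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

The unique Nash policy $\pi_A^\star$ is characterized at each prompt by $\pi_A^\star\propto\pi_{\rm ref}\exp(A\pi_A^\star/\beta)$ (Munos et al., 2024; Calandriello et al., 2024). The duality gap is

$$\mathrm{gap}_A(\pi)=2\big(\max_\nu J_A(\nu,\pi)-\tfrac12\big),$$

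with the maximum over all policies. Restricting to $\nu\in\Pi$ gives the smaller quantity $\mathrm{gap}_{A,\Pi}(\pi)$.

The learner knows $\rho,\pi_{\rm ref},\Pi,\beta$ and the tolerance $\varepsilon$ below. A *query* is an adaptively chosen triple $(x,y,y')$. It returns a fresh Bernoulli variable with mean $P(y\succ y'\mid x)$.

**Mirror descent realizability.** We fix the stepsize of ENPO and set

$$\eta=\frac{2\beta}{1+4\beta^2},\qquad \kappa=\eta\beta,\qquad M_A[\pi]\propto\pi_{\rm ref}^{\kappa}\,\pi^{1-\kappa}\exp(\eta A\pi).$$

The *exact trajectory* is $\pi_0=\pi_{\rm ref}$, $\pi_{t+1}=M_A[\pi_t]$.

**Assumption 2.1 (Closure).** The class $\Pi$ is finite and contains $\pi_{\rm ref}$ and $\pi_A^\star$. If $\pi\in\Pi$ and $\mathrm{KL}(\pi_A^\star\|\pi)>\varepsilon$, then $M_A[\pi]\in\Pi$.

**Assumption 2.2 (Trajectory realizability).** The class $\Pi$ is finite and contains $\pi_{\rm ref}$ and $\pi_A^\star$. Along the exact trajectory, $\pi_{t+1}\in\Pi$ whenever $\mathrm{KL}(\pi_A^\star\|\pi_t)>\varepsilon$.

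The divergence decreases along the trajectory (Lemma B.1). Hence Assumption 2.2 holds exactly when some subclass of $\Pi$ satisfies Assumption 2.1.

At this stepsize, Assumption 3.1 of Nan et al. (2026) is our Assumption 2.1 together with

$$|\log(\pi/\pi')|\le V/\beta\qquad\text{for all }\pi,\pi'\in\Pi.\tag{1}$$

**The guarantee of ENPO.** Let $\Psi$ consist of the functions $\psi(x,y,y')=\log\frac{\pi(y|x)}{\pi'(y|x)}-\log\frac{\pi(y'|x)}{\pi'(y'|x)}$ with $\pi,\pi'\in\Pi$. Define

$$\mathrm{SEC}_T(\Pi,\lambda)=\sup\sum_{t=1}^T\frac{(\mathbb E_t\psi_t)^2}{\lambda\vee\sum_{s<t}\mathbb E_s\psi_t^2}.$$

Here $\mathbb E_t$ draws $x\sim\rho$ and then draws $y,y'$ independently from two members of $\Pi$. The supremum ranges over these members and over $\psi_1,\dots,\psi_T\in\Psi$.

Suppose that $\varepsilon=O(1/T)$ and $V=O(1)$. After $T$ rounds and $O(T^4)$ queries, the best candidate $\hat\pi$ of ENPO satisfies, with high probability,

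$$\tfrac T2\,\mathrm{gap}_{A,\Pi}(\hat\pi)=\widetilde O\Big(\beta^{-2}\log(e|\Pi|)\sqrt{(1\vee\mathrm{SEC}_T(\Pi,\lambda))\,T}\Big)\tag{2}$$

for a choice of $\lambda\ge16/\beta^2$ (Nan et al., 2026, Theorem 3.3).

Throughout, $c,C,\beta_0$ denote positive absolute constants. The values of $c$ and $C$ may change between occurrences.

## 3 Closed classes and zero-query learning

### 3.1 Closed classes concentrate at the equilibrium

Antisymmetry prevents two different policies from having the same update. A finite closed class is therefore a disjoint union of paths, each ending near the equilibrium.

**Proposition 3.1.** *The map $M_A$ is injective. Under Assumption 2.1 and (1) with $0<\varepsilon<V/\beta$, the fraction of $\pi\in\Pi$ with $\mathrm{KL}(\pi_A^\star\|\pi)\le\varepsilon$ is at least*

$$\Big(1+\big\lceil\kappa^{-1}\log\tfrac{V}{\beta\varepsilon}\big\rceil\Big)^{-1}.$$

*If Assumption 2.1 holds with $\varepsilon=0$, then $\Pi=\{\pi_A^\star\}$.*

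Thus a uniformly random member is near equilibrium with probability $\widetilde\Omega(\beta^2)$, however large the class is. One might still expect to need comparisons in order to recognize such a member. The next result shows that they are unnecessary.

### 3.2 Guarantee of the zero-query rule

> **Zero-query rule.** Choose any game $A'$ for which $\Pi$ satisfies Assumption 2.1. Output $\hat\pi=\pi_{A'}^\star$.

The true game is a valid choice, so the rule is well defined. Its output belongs to $\Pi$.

**Theorem 3.2.** *Let $\beta\le\beta_0$, and suppose that $(A,\Pi)$ satisfies Assumption 2.1. Every output of the zero-query rule satisfies*

$$\mathrm{gap}_A(\hat\pi)\le\min\Big\{3,\ \frac{C\varepsilon\log(e|\Pi|)}{\beta^4}\Big\}.$$

*If there is one prompt and $\varepsilon\le c\beta^4$, then $\mathrm{gap}_A(\hat\pi)\le C\varepsilon/\beta$.*

**Proposition 3.3.** *Let $\beta\le\beta_0$ and $0<\varepsilon\le\beta^4$. There are two single-prompt games on three responses, and one class satisfying Assumption 2.1 for both, such that every policy has gap at least $\varepsilon/(800\beta)$ in one of the games.*

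To prove the theorem, we apply the same sequence of maps $M_A$ and $M_{A'}$ to two members of $\Pi$, keeping both inside $\Pi$. On most prompts the two policies converge to each other. Injective maps on a finite set allow this only if the policies agreed on those prompts from the start. Appendix B.2 contains the proofs.

**Discussion.** For $\varepsilon=O(1/T)$, Theorem 3.2 gives

$$\tfrac T2\,\mathrm{gap}_A(\hat\pi)=O\big(\min\{T,\ \beta^{-4}\log(e|\Pi|)\}\big).$$

This is at most $O(\beta^{-2}\sqrt{T\log(e|\Pi|)})$, so it is of no larger order than (2) at any horizon. It holds with certainty and against all opponents. It uses neither the SEC nor (1).

The theorem is about information, and we make no claim that the rule is computationally efficient. It needs both finiteness and exact closure. Indeed, the set of all policies whose log-ratio to $\pi_{\rm ref}$ has oscillation at most $1/\beta$ is closed for every game, and a fine net of this set is approximately closed for every game.

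## 4 Trajectory realizability and an exponential lower bound

The natural response to Theorem 3.2 is to pass to Assumption 2.2. The class still represents every update that exact mirror descent makes before converging, but it may also contain irrelevant policies. This is too weak for efficient learning.

**Theorem 4.1.** *For all $\beta\le\beta_0$ and $\varepsilon\in(0,1]$, there are a single-prompt problem, a class $\Pi$ and a finite family $\mathcal A$ of games with the following properties.*

1. *For every $A\in\mathcal A$, Assumption 2.2 holds, and (1) holds with $V=2$.*
2. *We have $\log|\Pi|\le C(\beta^{-1}+\log\log(3/\varepsilon))$. Moreover, $\mathrm{SEC}_T(\Pi,\lambda)\le C\beta^{-1}\log(T/\beta)$ for all $T\le e^{c/\beta}$ and $\lambda\ge4/\beta^2$.*
3. *For every learner making at most $e^{c/\beta}$ queries, there is an $A\in\mathcal A$ on which its output satisfies $\mathrm{gap}_{A,\Pi}(\hat\pi)\ge c$ with probability at least $1/2$. The output need not belong to $\Pi$.*

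In the construction, the trajectory visits $m=\Theta(1/\beta)$ small groups of responses in turn. Each visit stretches and folds a scalar, and writes its sign as one bit of an address. The equilibrium is hidden at that address in a hypercube of responses.

The initial scalar is a payoff parameter, and each of the $2^m$ addresses arises from some value of it. Exponentially many addresses therefore arise from exponentially close payoffs. Exact mirror descent tells these payoffs apart, while noisy comparisons cannot. Appendix B.3 contains the proof.

**Discussion.** The order $1/\beta$ of the exponent is optimal for $V=O(1)$. To see this, sample both responses from $\pi_{\rm ref}$ and estimate $J_A$ on $\Pi\times\Pi$ with importance weights, which are at most $e^{2V/\beta}$. By Hoeffding's inequality, $O(e^{4V/\beta}\zeta^{-2}\log(e|\Pi|))$ queries give uniform accuracy $\zeta/4$ with probability $0.9$. Since $\pi_A^\star\in\Pi$, minimizing the estimated gap then gives $\mathrm{gap}_{A,\Pi}\le\zeta$.

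Theorem 4.1 is consistent with (2). The proof of (2) needs the updates of the *learner's* iterates to lie in $\Pi$, and these iterates need not stay on the exact trajectory.

## 5 Conclusion

We determined how much feedback two forms of mirror descent realizability require. A finite class that is closed under the update reveals the equilibrium without queries. A class that only contains such a class can require $e^{\Theta(1/\beta)}$ queries, despite having small SEC. A theory in which exploration is both needed and efficient must therefore use a different hypothesis, such as approximate closure or closure of an infinite class. We leave open whether the factor $\beta^{-4}\log(e|\Pi|)$ can be improved when there are many prompts.

# Appendices

## A Further related work

**Learning with a payoff model.** Fast rates for regularized games are known when the learner has a class containing the true payoff (Lee et al., 2026; Wang et al., 2026; Zhang et al., 2026). The BENPO algorithm of Nan et al. (2026) is of this kind. Our theorems concern policy classes and do not affect these results. Bounding the gap by a squared error, as in Lemma B.1(e), is an idea from this line of work.

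**Lower bounds under realizability.** Hiding a solution among exponentially many well-separated feature vectors is a standard device (Du et al., 2020; Weisz et al., 2021). The additional task in Theorem 4.1 is to keep the whole trajectory representable while the solution stays hidden. The SEC was introduced by Xie et al. (2023).

**Complex game dynamics.** Chaotic behavior of unregularized learning in zero-sum games was found by Sato et al. (2002) and by Cheung and Piliouras (2019). Andrade et al. (2021) approximate arbitrary flows by replicator dynamics in general matrix games. We need a quantitative transient version, with bounded antisymmetric payoffs, a prescribed stepsize and eventual convergence. The nested-interval argument in Lemma B.7 goes back to Li and Yorke (1975).

## B Theoretical analysis

### B.1 Problem setup

We take $\beta_0\le1/16$ sufficiently small. Note that $\eta\le2\beta$ and $\eta^2=2\kappa(1-2\kappa)$.

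Fix a prompt, and let $a$ be the equilibrium of $A$ there. Vectors of logits are identified modulo additive constants. Write

$$a_v\propto ae^v,\qquad [v]=\max v-\min v,\qquad \|v\|^2=\mathrm{Var}_a(v),$$

$$G(v)=\mathrm{kl}(a\|a_v)=\log\mathbb E_ae^v-\mathbb E_av,\qquad S(v)=\langle a_v-a,v\rangle=G(v)+\mathrm{kl}(a_v\|a).$$

The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $h^2\le\mathrm{kl}(p\|q)$ and $\|p-q\|_1\le2h$. For every game $Q$ and vector $f$,

$$\|Qf\|\le\|Qf\|_\infty\le\tfrac12\|f\|_1,\qquad [Qf]\le\|f\|_1.\tag{3}$$

Define $F_Q(v)=(1-\kappa)v+\eta Q(a_v-a)$. The equilibrium equation shows that, for any second game $A'$,

$$M_A[a_v]=a_{F_A(v)},\qquad M_{A'}[a_v]=a_{F_{A'}(v)+d},\qquad d:=\eta(A'-A)a.\tag{4}$$

Here $[d]\le2\eta\le1$ and $\|d\|\le\eta$.

**Lemma B.1.** *The following statements hold at each prompt.*

*(a) The map $F_Q$ is injective modulo constants.*

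*(b) $G(v)-\kappa S(v)\le G(F_Q(v))\le(1-\kappa)G(v)$.*

*(c) If $[v]\le R$, then $\frac12e^{-R}\|v\|^2\le G(v)\le S(v)\le e^R\|v\|^2$ and $S(v)\le(4+R)h^2(a,a_v)$.*

*(d) If $[u]\le1$, then $G(w+u)\le5G(w)+3\|u\|^2$ for every $w$.*

*(e) If $a'$ is the equilibrium of another game, its gap in $A$ at this prompt is at most $3\min\{1,h^2(a,a')/\beta\}$.*

The upper bound in (b) is the known contraction of regularized mirror descent (Sokota et al., 2023; Nan et al., 2026). We include its short proof.

*Proof.* (a) Suppose that $F_Q(v)-F_Q(w)$ is constant, and pair it with $a_v-a_w$. Antisymmetry leaves $(1-\kappa)\langle a_v-a_w,v-w\rangle=0$. This inner product is a symmetrized divergence, so $a_v=a_w$.

(b) The function $G$ is convex with gradient $a_v-a$, and $\langle a_v-a,F_Q(v)-v\rangle=-\kappa S(v)$. This gives the lower bound.

For the upper bound, put $p=a_v$ and $q=a_{F_Q(v)}$. Pairing the definition of $F_Q(v)$ with $q-a$ and using antisymmetry gives

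$$\mathrm{kl}(a\|q)=(1-\kappa)\mathrm{kl}(a\|p)-\kappa\,\mathrm{kl}(q\|a)-(1-\kappa)\mathrm{kl}(q\|p)+\eta\langle q-a,Q(p-q)\rangle.$$

By (3) and Pinsker's inequality, the inner product is at most $\sqrt{\mathrm{kl}(q\|a)\,\mathrm{kl}(q\|p)}$. The last three terms have nonpositive sum because $\eta^2\le4\kappa(1-\kappa)$.

(c) For $s\in[0,1]$, the second derivative of $G(sv)$ is $\mathrm{Var}_{a_{sv}}(v)$. It lies between $e^{-R}\|v\|^2$ and $e^R\|v\|^2$, and integrating proves the first chain.

For distinct positive numbers $p,q$ and $\ell=|\log(p/q)|$, we have $(p-q)\log(p/q)=(\sqrt p-\sqrt q)^2\,\ell\coth(\ell/4)$. The last claim follows from $\ell\coth(\ell/4)\le4+\ell$.

(d) Center $u$ under $a$, so that $|u|\le1$. Put $p=a_w$ and $h=h(a,p)$. Expanding $\sqrt p=\sqrt a+(\sqrt p-\sqrt a)$ gives

$$\mathbb E_pu\le2h\|u\|+h^2,\qquad \mathbb E_pu^2\le2\|u\|^2+2h^2.$$

Therefore $G(w+u)-G(w)=\log\mathbb E_pe^u\le\mathbb E_p(u+u^2)\le4h^2+3\|u\|^2$. Finally, $h^2\le G(w)$.

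(e) The equilibrium equation and antisymmetry give, at this prompt,

$$J_A(\nu,\pi)-\tfrac12=\langle\nu-a,A(\pi-a)\rangle-\beta\,\mathrm{kl}(\nu\|a)+\beta\,\mathrm{kl}(\pi\|a).\tag{5}$$

By (3) and Pinsker's inequality, this is at most $\|\pi-a\|_1^2/(8\beta)+\beta\,\mathrm{kl}(\pi\|a)$. For $\pi=a'$ we have $[\log(a'/a)]\le2/\beta$. Part (c) then bounds the gap by $(\beta^{-1}+8\beta+4)h^2\le3h^2/\beta$. Also, $J_A(\nu,a')-\frac12\le\frac12+\beta\,\mathrm{kl}(a'\|\pi_{\rm ref})\le\frac32$. ∎

### B.2 Proofs for closed classes

#### B.2.1 Proof of Proposition 3.1

Injectivity is Lemma B.1(a). Put $n=\lceil\kappa^{-1}\log(V/(\beta\varepsilon))\rceil$. By (1) and Lemma B.1(b), each member of $\Pi$ enters the $\varepsilon$-neighborhood within $n$ updates. By closure, its first iterate in that neighborhood belongs to $\Pi$. By injectivity, this iterate and the number of updates determine the starting member. This proves the bound on the fraction.

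If $\varepsilon=0$, then $M_A$ maps the finite set $\Pi\setminus\{\pi_A^\star\}$ into itself and strictly decreases $\mathrm{KL}(\pi_A^\star\|\cdot)$ on it. The set must be empty. ∎

#### B.2.2 Proof of Theorem 3.2

Let $a,a'$ be the equilibria of $A,A'$, and let $M,M'$ be their updates. Define

$$B=\{\pi:\mathrm{KL}(a\|\pi)\le\varepsilon\},\qquad B'=\{\pi:\mathrm{KL}(a'\|\pi)\le\varepsilon\}.$$

Then $M$ maps $\Pi\setminus B$ into $\Pi$, and $M'$ maps $\Pi\setminus B'$ into $\Pi$. The quantities of Appendix B.1 now depend on the prompt, and $\mathbb E$ averages over $\rho$.

**Proof strategy.** We use two auxiliary lemmas, proved in Appendix B.2.3. The first says that one step of $M'$ barely moves $a$. The second says that, near $a$, all updates contract a common norm.

**Lemma B.2.** *We have $\mathbb E\|d\|^2\le C\varepsilon$.*

**Lemma B.3.** *Fix a prompt and $0<\alpha\le\beta/4$, and put $N(u)=\|u\|+\alpha[u]$. Suppose that $[u]\le1$, and let $\tau=\min\{\|a_w-a\|_1,\|a_{w+u}-a\|_1\}$. For every game $Q$,*

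$$N\big(F_Q(w+u)-F_Q(w)\big)\le\Big(1-\frac\kappa2+2\eta\|u\|+\frac{4\eta\tau}{\alpha}\Big)N(u).$$

*Proof of Theorem 3.2.* The bound $3$ is Lemma B.1(e). If $a\in B'$, then $\mathbb Eh^2(a,a')\le\varepsilon$, and the same lemma proves the theorem. So assume that $a\notin B'$.

**Step 1: a walk on pairs.** Start at $(p_0,q_0)=(a,M'[a])\in\Pi^2$ and repeat the following rule.

- If neither policy lies in $B$, apply $M$ to both.
- If at least one lies in $B$ and neither lies in $B'$, apply $M'$ to both.
- Otherwise, stop.

The walk stays in $\Pi^2$. If it stops, one of the two policies lies in $B'$.

At every time, $\min\{\mathrm{KL}(a\|p_t),\mathrm{KL}(a\|q_t)\}\le C\varepsilon$. This holds initially, and a step of $M$ does not increase either divergence. After a step of $M'$, the policy that was in $B$ has divergence at most $5\varepsilon+3\mathbb E\|d\|^2\le C\varepsilon$, by (4), Lemma B.1(b,d) and Lemma B.2. In particular,

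$$b_t:=\min\{\mathrm{kl}(a\|p_t),\mathrm{kl}(a\|q_t)\}\qquad\text{satisfies}\qquad\mathbb Eb_t\le C\varepsilon.$$

**Step 2: control of all time averages.** At each prompt let $b^*=\sup_n\frac1n\sum_{t<n}b_t$, where the supremum is over nonempty initial segments of the walk.

The walk is deterministic. Either it stops after visiting at most $|\Pi|^2$ states, or it becomes periodic, with preperiod and period summing to at most $|\Pi|^2$. Let $\bar b$ be the average of $b_t$ over a period, or zero if the walk stops. Every initial segment consists of one of length at most $|\Pi|^2$, followed by whole periods. Hence

$$b^*\le\bar b+\sum_{t<|\Pi|^2}\frac{b_t}{t+1},$$

where times after stopping are omitted. Set $r=(b^*+\|d\|^2)^{1/2}$. Step 1 and Lemma B.2 give

$$\mathbb Er^2\le C\varepsilon\log(e|\Pi|).\tag{6}$$

With one prompt, $b_t\le C\varepsilon$ for all $t$, so $r^2\le C\varepsilon$. Call a prompt *good* if $r\le\beta^2/200$.

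**Step 3: the pair merges on good prompts.** Fix a good prompt and let $u_t=\log(q_t/p_t)$, so that $u_0=d$ modulo constants. If $r=0$, then $u_t=0$ for all $t$.

Otherwise, take $\alpha=48r/\beta\le\beta/4$. Then $N(u_0)\le r+2\eta\alpha\le193r$. We claim that

$$N(u_n)\le193r\,e^{-\kappa n/4}.\tag{7}$$

Suppose that (7) holds at all $t<n$. At these times $[u_t]\le193\beta/48\le1$ and $2\eta\|u_t\|\le2\eta\beta^2\le\kappa/8$. By (4), the term $d$ cancels in the difference, so Lemma B.3 applies to either kind of step.

Pinsker's inequality gives $\tau_t\le\sqrt{2b_t}$, and Cauchy–Schwarz gives $\sum_{t<n}\tau_t\le\sqrt2\,rn$. Thus $4\eta\alpha^{-1}\sum_{t<n}\tau_t\le\kappa n/8$. Multiplying the factors of Lemma B.3 and using $1+x\le e^x$ proves (7) at time $n$.

In both cases, $\|u_t\|\le193r$ and $[u_t]\le1$ throughout the walk.

**Step 4: comparison of the equilibria.** Suppose first that the walk never stops. On a good prompt, $u_t$ tends to zero and takes finitely many values, so it is eventually zero. Injectivity at that prompt gives $u_0=0$. Thus $M'$ fixes $a$ there, and the equilibrium equation gives $a=a'$ there.

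Suppose instead that the walk stops at time $n$, with $\pi\in\{p_n,q_n\}$ in $B'$. On a good prompt, Lemma B.1(d) gives $\mathrm{kl}(a\|\pi)\le5b_n+3\|u_n\|^2$. Therefore

$$h^2(a,a')\le2\,\mathrm{kl}(a\|\pi)+2\,\mathrm{kl}(a'\|\pi)\le10b_n+Cr^2+2\,\mathrm{kl}(a'\|\pi).$$

In either case, $\mathbb E[h^2(a,a')\mathbf 1_{\rm good}]\le C(\varepsilon+\mathbb Er^2)$. Lemma B.1(e) now yields

$$\mathrm{gap}_A(a')\le\frac C\beta(\varepsilon+\mathbb Er^2)+3\,\rho(r>\beta^2/200).$$

Markov's inequality and (6) prove the general bound. If there is one prompt and $\varepsilon\le c\beta^4$, then that prompt is good and $r^2\le C\varepsilon$. This proves the second bound. ∎

#### B.2.3 Auxiliary lemmas for Theorem 3.2

*Proof of Lemma B.2.* We show that if $\mathbb E\|d\|^2$ is large, then a finite set maps injectively into a proper subset of itself. For a constant $c_0\le1/4$ chosen below, let

$$D=\{a_v\in\Pi:\ [v]\le1\text{ and }\|v\|\le c_0\|d\|\text{ at every prompt}\}.$$

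This set contains $a$. For $\pi=a_v\in D$, put $v_0=F_{A'}(v)+d$ and $v_{j+1}=F_A(v_j)$. Thus $a_{v_j}=M^jM'[\pi]$. We first make estimates at each prompt.

*The step of $M'$.* By (3), Pinsker's inequality and Lemma B.1(c), we have $\|F_{A'}(v)\|\le2\|v\|$ and $[F_{A'}(v)]\le2$. Hence

$$\tfrac12\|d\|\le\|v_0\|\le\tfrac32\|d\|,\qquad[v_0]\le3.$$

Lemma B.1(c) gives

$$c_1^2\|d\|^2\le h^2(a,a_{v_0})\le G(v_0)\le C\|d\|^2\le C\eta^2,$$

with $c_1>0$ independent of $c_0$. It also gives $h(a,\pi)\le2c_0\|d\|$. Choose $c_0=\min\{1,c_1\}/4$. Then

$$h(\pi,M'[\pi])\ge c_1\|d\|/2.\tag{8}$$

*The steps of $M$.* Lemma B.1(b) gives $G(v_j)\le C(1-\kappa)^j\|d\|^2$. By (3), Pinsker's inequality and $\eta^2\le2\kappa$,

$$[v_{j+1}]\le(1-\kappa)[v_j]+C_1\kappa(1-\kappa/2)^j$$

for an absolute constant $C_1$. Induction gives $[v_j]\le R(1-\kappa/2)^j$ with $R=\max\{3,2C_1\}$.

Lemma B.1(c) now yields $\|v_j\|^2\le CG(v_j)$ and $S(v_j)\le C_2G(v_j)$. By Lemma B.1(b), $G(v_{j+1})\ge(1-C_2\kappa)G(v_j)$. We may assume $C_2\kappa\le1/2$ by the choice of $\beta_0$.

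Take $k=\lceil C_3/\kappa\rceil$ with $C_3$ a sufficiently large absolute constant. These estimates give, for an absolute constant $c_2>0$,

$$[v_k]\le1,\qquad\|v_k\|\le c_0\|d\|,\qquad G(v_j)\ge c_2\|d\|^2\quad(0\le j\le k).\tag{9}$$

*The contradiction.* Suppose that $\mathbb E\|d\|^2>\varepsilon\max\{16/c_1^2,1/c_2\}$.

No $\pi\in D$ lies in $B'$. Otherwise $M'[\pi]$ would also lie in $B'$, by contraction toward $a'$. That would give $\mathbb Eh^2(\pi,M'[\pi])\le4\varepsilon$, contrary to (8). Thus $M'[\pi]\in\Pi$.

By (9), none of $a_{v_0},\dots,a_{v_k}$ lies in $B$, so all of them lie in $\Pi$. The last one lies in $D\setminus\{a\}$. Hence $M^kM'$ is an injection of the finite set $D$ into $D\setminus\{a\}$, which is impossible. ∎

*Proof of Lemma B.3.* Put $p=a_w$ and $q=a_{w+u}$. By symmetry, assume that $\tau=\|p-a\|_1$. Center $u$ under $a$, so that $|u|\le[u]\le1$. Then

$$|\mathbb E_pu|\le\tau[u],\qquad\mathbb E_pu^2\le\|u\|^2+\tau[u].$$

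Since $0\le e^u-1-u\le u^2$, the normalizer $Z=\mathbb E_pe^u$ satisfies $|Z-1|\le\|u\|^2+2\tau[u]$. With products taken coordinatewise,

$$f:=q-p-au=(1-Z)q+p(e^u-1-u)+(p-a)u.$$

It follows that $\|f\|_1\le2\|u\|^2+4\tau[u]$.

The difference to be bounded is $\tilde u+\eta Qf$, where $\tilde u=(1-\kappa)u+\eta Q(au)$. By antisymmetry, $\mathrm{Cov}_a(u,Q(au))=\langle au,Q(au)\rangle=0$. Since $\|au\|_1\le\|u\|$, (3) gives

$$\|\tilde u\|^2\le\big((1-\kappa)^2+\tfrac{\eta^2}4\big)\|u\|^2=\big(1-\tfrac{3\kappa}2\big)\|u\|^2,\qquad[\tilde u]\le(1-\kappa)[u]+\eta\|u\|.$$

As $\alpha\eta\le\kappa/4$, we obtain $N(\tilde u)\le(1-\kappa/2)N(u)$. Finally,

$$N(\eta Qf)\le\eta\|f\|_1\le\eta(2\|u\|+4\tau/\alpha)N(u).\qquad∎$$

#### B.2.4 Proof of Proposition 3.3

Let $\pi_{\rm ref}$ be uniform on three responses. Put $s=\sqrt{\varepsilon/32}$ and $a_\pm=\pi_{\rm ref}\pm s(1,-1,0)$. Let $A_0$ be the antisymmetric matrix with $A_0(1,2)=A_0(2,3)=A_0(3,1)=1/4$. Define

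$$r_\pm=\beta\log a_\pm-A_0a_\pm,\qquad A_\pm(y,y')=A_0(y,y')+r_\pm(y)-r_\pm(y').$$

Since $[r_\pm]\le1/4$, these are valid games. Their equilibria are $a_\pm$.

Take $\Pi=\{\pi_{\rm ref},a_+,a_-\}$. Every probability here is at least $1/4$, so $\mathrm{kl}(\nu\|\pi)\le4\|\nu-\pi\|_2^2$ for all $\nu$ and all $\pi\in\Pi$. All divergences within $\Pi$ are therefore at most $32s^2=\varepsilon$, and Assumption 2.1 holds for both games.

Any policy $\pi$ has $\|\pi-a\|_2\ge\sqrt2s$ for some $a\in\{a_+,a_-\}$. The matrix $A_0$ preserves the zero-sum plane and multiplies lengths there by $\sqrt3/4$. Let $\nu-a$ have length $\ell=s/(16\beta)\le1/4$ and point along $A_0(\pi-a)$. The terms involving $r_\pm$ vanish in (5). In the game with equilibrium $a$, the gap of $\pi$ is thus at least

$$2\Big(\frac{\sqrt6}4s\ell-4\beta\ell^2\Big)\ge\frac{s^2}{25\beta}=\frac{\varepsilon}{800\beta}.\qquad∎$$

### B.3 Proof of the exponential lower bound

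#### B.3.1 Construction and additional notation

Fix an absolute constant $\delta\le10^{-3}$, small enough for Lemma B.7. Next fix an absolute constant $L\ge720$ with $\delta L\ge17$ and $\exp(400-\delta L/8)\le\delta$. Finally, take $\beta_0$ sufficiently small in terms of these. Set

$$g=\frac{40}L,\qquad\Lambda=\frac\delta{16\beta},\qquad m=\Big\lfloor\frac\Lambda{16L}\Big\rfloor,\qquad K=\lceil1/\beta\rceil,\qquad\xi=2e^{-m/100}.$$

**Responses.** The response set is the disjoint union of a *chain* $\mathcal C=\{0,\dots,K\}\times\{-1,0,1\}$ and a *cube* $\mathcal H=\{\pm1\}^m$. The three responses $(k,i)$ form *group* $k$.

On the chain, $\pi_{\rm ref}(k,i)\propto\exp(-Lk/8-20i^2)$. On the cube, $\pi_{\rm ref}$ is uniform. The total masses satisfy $\pi_{\rm ref}(\mathcal H)/\pi_{\rm ref}(\mathcal C)=e^{-\Lambda}$.

**Games.** For $\sigma\in\mathcal H$, let $R_\sigma\subset\mathcal H$ be the Hamming ball of radius $m/10$ around $\sigma$. For $\theta\in[-1,1]$, put $\phi_0(i)=\theta$, and $\phi_k(i)=2i^2-1$ for $k\ge1$. Define $A=A_{\theta,\sigma}$ by

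$$\begin{aligned}
A((j,i),(k,i'))&=\tfrac18+g\,i\,\phi_k(i')\,\mathbf 1\{j=k+1\}&&(j>k),\\
A(s,(k,i))&=\tfrac38+g\,i\,s_k&&(s\in\mathcal H),\\
A(s,s')&=\frac{\langle\sigma,s-s'\rangle}{16m}\,\mathbf 1\{s\in R_\sigma\text{ or }s'\in R_\sigma\}&&(s,s'\in\mathcal H).
\end{aligned}$$

Here $s_k=0$ unless $1\le k\le m$. Responses in the same group tie, and antisymmetry fixes the remaining entries. All entries lie in $[-\frac12,\frac12]$ because $g\le1/18$.

**The trajectory.** Define the discounted and undiscounted occupancies

$$\omega_t=\eta\sum_{r<t}(1-\kappa)^{t-1-r}\pi_r,\qquad U_t=\eta\sum_{r<t}\pi_r.$$

Unrolling the update gives

$$\pi_t\propto\pi_{\rm ref}e^{z_t},\qquad z_t=A\omega_t,\qquad|\omega_t|:=\sum_y\omega_t(y)=\frac{1-(1-\kappa)^t}\beta.\tag{10}$$

We write $\pi_t(k),\omega_t(k),U_t(k)$ for totals over group $k$. By Lemma B.1(b), $\pi_t\to\pi_A^\star$, and hence $z_t\to z_\infty:=A\pi_A^\star/\beta$.

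Let $\Phi$ be the feature map whose coordinates are the indicators of the chain responses, the indicator of the cube, and the $m$ cube coordinates extended by zero. Its dimension is $D=3(K+1)+m+1=O(1/\beta)$.

#### B.3.2 Main proof of Theorem 4.1

The following proposition contains all that we need about the dynamics. It is proved in Appendix B.3.3.

**Proposition B.4.** *For every $\sigma\in\mathcal H$ there is a $\theta_\sigma\in[-1,1]$ such that, in the game $A=A_{\theta_\sigma,\sigma}$:*

*(a) every $z_t$, including $z_\infty$, is within $\xi/\beta$ in supremum norm of a linear function of $\Phi$;*

*(b) $\pi_A^\star(R_\sigma)\ge1-2\xi$.*

**The family.** By Hoeffding's inequality, a Hamming ball of radius $m/5$ contains at most a fraction $e^{-0.18m}$ of the cube. Greedy packing therefore gives at least $e^{0.18m}$ points $\sigma$ whose balls $R_\sigma$ are disjoint.

Put $N=\lfloor e^{0.09m}\rfloor$ and divide $[-1,1]$ into $N$ equal intervals. One interval contains $\theta_\sigma$ for at least $N$ of these points. Let $\Sigma$ consist of $N$ such points, and let $\theta^\circ$ be the midpoint of the interval. Set $\mathcal A=\{A_{\theta_\sigma,\sigma}:\sigma\in\Sigma\}$.

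Let $\Pi$ consist of the equilibria of these games and their iterates $\pi_t$ for $0\le t\le\lceil\kappa^{-1}\log(2/(\beta\varepsilon))\rceil$. By (10), all their logits satisfy $\|z\|_\infty\le1/(2\beta)$. This gives (1) with $V=2$, and Lemma B.1(b) then gives Assumption 2.2. Counting gives the bound on $\log|\Pi|$.

**The SEC.** Let $\lambda\ge4/\beta^2$ and $T\le\xi^{-2}$. Each coefficient of a linear function of $\Phi$ is bounded by the supremum norm of that function, since it is either a value on the chain or a Fourier coefficient on the cube. By Proposition B.4(a), every $\psi_t\in\Psi$ therefore satisfies

$$|\psi_t|\le\sqrt\lambda,\qquad\big|\psi_t(y,y')-\langle w_t,\Phi(y)-\Phi(y')\rangle\big|\le2\xi\sqrt\lambda$$

for some $w_t$ with $\|w_t\|_2^2\le D\lambda$.

Put $f_t=\mathbb E_t[\Phi(y)-\Phi(y')]$, so that $\|f_t\|_2^2\le4D$, and put $W_t=I/D+\sum_{s<t}f_sf_s^\top$. Then

$$w_t^\top W_tw_t\le\lambda+2\sum_{s<t}\mathbb E_s\psi_t^2+8T\xi^2\lambda\le11\Big(\lambda\vee\sum_{s<t}\mathbb E_s\psi_t^2\Big).$$

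By Cauchy–Schwarz, the $t$-th term of the SEC is at most $\min\{1,\ 22f_t^\top W_t^{-1}f_t+8\xi^2\}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that

$$\sum_{t\le T}\min\{1,f_t^\top W_t^{-1}f_t\}\le2\log\frac{\det W_{T+1}}{\det W_1}.$$

Hence $\mathrm{SEC}_T(\Pi,\lambda)\le8+44D\log(1+4DT)$. This proves part 2.

**A small gap reveals the address.** Suppose that $\pi(R_\sigma)\le1/2$. Apply (5) with $\nu=\pi_A^\star\in\Pi$, and then apply data processing to the event $R_\sigma$. Proposition B.4(b) gives

$$\mathrm{gap}_{A,\Pi}(\pi)\ge2\beta\,\mathrm{kl}(\pi\|\pi_A^\star)\ge2\beta\Big(\frac12\log\frac1{2\xi}-\log2\Big)=\beta\Big(\frac m{100}-\log16\Big)\ge c.$$

**The address is hard to find.** Let $A^\circ$ be the game with parameter $\theta^\circ$ in which all cube responses tie with one another. On any pair of responses outside $R_\sigma$, the games $A^\circ$ and $A_{\theta_\sigma,\sigma}$ differ by at most $1/N$.

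Run an $n$-query learner on both games. Use the same internal randomness, and generate the labels from the same uniform variables. The runs agree unless one of two events occurs:

- The run on $A^\circ$ queries a response in $R_\sigma$.
- At a query that avoids $R_\sigma$, the uniform variable falls between the two means. This has total probability at most $n/N$.

The balls $R_\sigma$ are disjoint. The run on $A^\circ$ therefore touches at most $2n$ of them, and its output gives mass above $1/2$ to at most one. Averaging over $\Sigma$ gives

$$\frac1N\sum_{\sigma\in\Sigma}\mathbb P_\sigma\big(\hat\pi(R_\sigma)>\tfrac12\big)\le\frac{3n+1}N.$$

This is at most $1/2$ when $n\le e^{c/\beta}$, which proves part 3. ∎

#### B.3.3 Technical lemmas

The first lemma describes when the cube takes over from the chain. Let $O_t=\pi_t(\mathcal H)/\pi_t(\mathcal C)$, and define

$$t_0=\lfloor\Lambda/(2\eta)\rfloor,\qquad t_1=\min\{t:O_t\ge1\}.$$

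**Lemma B.5.** *For all $\theta$ and $\sigma$:*

*(a) $t_0<t_1\le\delta/\kappa$, and $\pi_t(\mathcal H)\le e^{-\Lambda/2}$ for $t\le t_0$;*

*(b) $U_{t_1}(\mathcal H)\le17$;*

*(c) $\eta\sum_{t_1\le r<t}(1-\kappa)^{t-1-r}\pi_r(\mathcal C)\le18$ for all $t$, and $\pi_A^\star(\mathcal C)\le e^{-1/(256\beta)}$.*

*Proof.* For $s\in\mathcal H$, $y\in\mathcal C$ and any $y'$, the definition of $A$ gives $\frac18\le A(s,y')-A(y,y')\le1$. By (10),

$$|\omega_t|/8\le\Lambda+\log O_t\le|\omega_t|.\tag{11}$$

We have $|\omega_t|\le\eta t$ for all $t$. At $t=\lfloor\delta/\kappa\rfloor$ we have $|\omega_t|\ge(1-\delta)\eta t\ge8\Lambda$. This proves (a).

Since $z_{t+1}-z_t=\eta A\pi_t-\kappa A\omega_t$, the same payoff bounds give

$$O_{t+1}\ge e^{\eta/16}O_t\qquad\text{whenever }\beta|\omega_t|\le1/16.$$

This condition holds on an initial interval of times that includes $t_1$. Summing backward from $O_{t_1-1}<1$ gives $U_{t_1}(\mathcal H)\le\eta/(1-e^{-\eta/16})\le17$, which is (b).

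Summing $\pi_r(\mathcal C)\le1/O_r$ forward from $t_1$ shows that this interval contributes at most $17$ to the sum in (c). At all later times, (11) gives $\pi_r(\mathcal C)\le e^{-1/(256\beta)}$. These times contribute at most $\beta^{-1}e^{-1/(256\beta)}\le1$. Passing to the limit gives the bound on $\pi_A^\star(\mathcal C)$. ∎

By part (a), $(1-\delta)U_t\le\omega_t\le U_t$ coordinatewise for $t\le t_1$. On the chain, (10) reads

$$z_t(k,i)=\frac18\Big(\sum_{j<k}\omega_t(j)-\sum_{j>k}\omega_t(j)\Big)-\frac38\omega_t(\mathcal H)+\Delta_t(k,i),$$

where, with nonexistent groups omitted,

$$\Delta_t(k,i)=g\Big(i\sum_{i'}\phi_{k-1}(i')\,\omega_t(k-1,i')-\phi_k(i)\sum_{i'}i'\,\omega_t(k+1,i')-i\sum_{s\in\mathcal H}s_k\,\omega_t(s)\Big).\tag{12}$$

The next lemma shows that the groups are visited in order, each with occupancy about $L$. For $0\le k<K$, we classify the *link* from group $k$ to group $k+1$. At time $t$, link $k$ is

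- *early* if $U_t(k)+U_t(k+1)\le(1-\delta)L$;
- *late* if $U_t(k)+U_t(k+1)\ge(1+3\delta)L$;
- *intermediate* otherwise.

Each link passes through these states in the order early, intermediate, late.

**Lemma B.6.** *For all $\theta,\sigma$ and all $t,t'\le t_1$:*

*(a) $U_t(k)\le(1+7\delta)L$ for every $k$.*

*(b) If link $k$ is early at $t$, then $U_t(k+1)\le\delta U_t(k)\le\delta L$. Otherwise $U_t(k)\ge(1-2\delta)L$.*

*(c) For $1\le k<K$, all but $14\delta L$ of $U_t(k)$ is collected at times when link $k-1$ is late and link $k$ is early.*

*(d) If link $k$ is early at neither $t$ nor $t'$, then $\|\omega_t(k,\cdot)-U_{t'}(k,\cdot)\|_1\le11\delta L$.*

*(e) None of the links $0,\dots,m$ is early at $t_0$.*

*Proof.* We prove (a)–(c) by induction on $t$. Suppose that (a) holds at all $r<t$. Then (12) and Lemma B.5(b) give $|\Delta_r|\le5gL=200$. Consequently,

$$\Big|\log\frac{\pi_r(k+1)}{\pi_r(k)}-\frac{\omega_r(k)+\omega_r(k+1)-L}8\Big|\le400.$$

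By the choice of $L$, we have $\pi_r(k+1)\le\delta\pi_r(k)$ when link $k$ is early. Since $(1-\delta)(1+3\delta)\ge1+\delta$, we have $\pi_r(k)\le\delta\pi_r(k+1)$ when it is late.

One step adds total occupancy $\eta\le\delta L$. Over the times before $t$, we therefore have the following bounds.

- While link $k$ is early, its two groups together collect at most $L$, and group $k+1$ collects at most $\delta L$.
- While it is intermediate, the two groups together collect at most $5\delta L$.
- Before it becomes late, the two groups together collect at most $(1+4\delta)L$.
- While it is late, group $k$ collects at most $\delta U_t(k+1)\le3\delta L$.

The last two bounds give (a) for $k<K$. If link $k$ is still early at $t$, summing $\pi_r(k+1)\le\delta\pi_r(k)$ gives the first claim of (b). If it is not, its groups collected more than $(1-\delta)L$ while it was early, and this gives the second claim. Applying the bounds to links $k-1$ and $k$ gives (c), since $1+5+5+3=14$.

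By (b), the links that are not early form an initial segment. If link $K-1$ were among them, the total occupancy would be at least $KL/2$, which exceeds $\eta t_1$. Thus link $K-1$ is early and $U_t(K)\le\delta L$. This completes the induction.

For (d), the vectors $U_t(k,\cdot)$ and $U_{t'}(k,\cdot)$ are ordered coordinatewise. Their masses lie between $(1-2\delta)L$ and $(1+7\delta)L$, so they differ by at most $9\delta L$. Discounting adds at most $2\delta L$.

For (e), suppose that link $m$ is early at $t_0$. Then so are all later links, and (a) and (b) give $U_{t_0}(\mathcal C)\le2L(m+2)\le\Lambda/8+4L$. But $U_{t_0}(\mathcal C)\ge\eta t_0-17\ge\Lambda/2-18$. This is a contradiction for small $\beta$. ∎

We now show that the single parameter $\theta$ can write any address.

**Lemma B.7.** *For every $\sigma$ there is a $\theta_\sigma\in[-1,1]$ such that, in the game $A_{\theta_\sigma,\sigma}$,*

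$$\sigma_k\sum_ii\,\omega_t(k,i)\ge L/10\qquad(1\le k\le m,\ \ t_0\le t\le t_1).$$

*Proof.* Fix $\sigma$. For $0\le k\le m$, define

$$q_k(i)=U_{t_0}(k,i)/L,\qquad u_{k+1}=\sum_i\phi_k(i)q_k(i).$$

These are continuous functions of $\theta$, because $t_0$ does not depend on $\theta$. By Lemma B.6(a,b,e), each $q_k$ has mass within $7\delta$ of one. In particular, $|u_1-\theta|\le7\delta$.

*Each group applies a folding map.* Let $\mu_u(i)\propto\exp(40iu-20i^2)$ on $\{-1,0,1\}$. Fix $1\le k\le m$, and consider a time $t<t_0$ at which link $k-1$ is late and link $k$ is early.

In (12), Lemma B.6(d) shows that the first sum is within $11\delta L$ of $Lu_k$. The second sum is at most $\delta L$ in absolute value, by Lemma B.6(b). The third is at most $17\le\delta L$ in absolute value. Hence

$$|\Delta_t(k,i)-40iu_k|\le520\delta.$$

At such a time, the conditional law of $\pi_t$ in group $k$ is within a factor $e^{\pm1040\delta}$ of $\mu_{u_k}$. By Lemma B.6(c), such times account for all but $14\delta$ of the mass of $q_k$. Thus $\|q_k-\mu_{u_k}\|_1\le C\delta$, with $C$ independent of $L$. We fix $\delta$ so that $C\delta\le1/200$. Then

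$$\|q_k-\mu_{u_k}\|_1\le\tfrac1{200},\qquad\big|u_{k+1}-(1-2\mu_{u_k}(0))\big|\le\tfrac1{200}.\tag{13}$$

At $|u|=1/4$, the two outer weights of $\mu_u$ relative to the middle weight are $e^{-10}$ and $e^{-30}$. At $|u|=3/4$, they are $e^{10}$ and $e^{-50}$. Therefore

$$|u_k|=\tfrac14\ \Rightarrow\ u_{k+1}<-\tfrac34,\qquad|u_k|=\tfrac34\ \Rightarrow\ u_{k+1}>\tfrac34.\tag{14}$$

*Choosing $\theta$.* The image of $I_1=[-1,1]$ under $u_1$ contains $[-\frac34,\frac34]$. Suppose that $I_k$ is a closed interval whose image under $u_k$ contains $[-\frac34,\frac34]$. By continuity, some closed subinterval $I_{k+1}$ has image exactly $\sigma_k[\frac14,\frac34]$ under $u_k$. By (14), its image under $u_{k+1}$ contains $[-\frac34,\frac34]$.

After $m$ such steps, choose $\theta_\sigma\in I_{m+1}$ with $u_{m+1}=0$. For this parameter, $\sigma_ku_k\ge1/4$ and $|u_{k+1}|\le3/4$ for all $1\le k\le m$.

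*Reading the bits.* We have $\mu_{u_k}(-\sigma_k)\le e^{-30}$. The second inequality of (13) gives $1-\mu_{u_k}(0)\ge0.1225$. The first then gives

$$\sigma_k\sum_ii\,q_k(i)\ge0.1225-2e^{-30}-0.005\ge0.117.$$

By Lemma B.6(d,e), replacing $q_k$ with $\omega_t(k,\cdot)/L$ costs at most $11\delta\le0.011$. ∎

It remains to show that the address, once written, is never erased.

*Proof of Proposition B.4.* Take $\theta_\sigma$ from Lemma B.7. On the cube, (10) has the form

$$z_t(s)=\text{const}+\langle v_t,s\rangle+\chi_t(s),\qquad v_{t,k}=g\sum_ii\,\omega_t(k,i)+\frac{\sigma_k\,\omega_t(\mathcal H)}{16m}.$$

The remainder comes only from pairs of cube responses that both lie outside $R_\sigma$. Thus

$$\|\chi_t\|_\infty\le\omega_t(\mathcal H\setminus R_\sigma)/8.\tag{15}$$

For $t_0\le t\le t_1$, Lemma B.7 gives $\sigma_kv_{t,k}\ge4$.

For $t>t_1$, put $\gamma=(1-\kappa)^{t-t_1}$ and write $\omega_t=\gamma\omega_{t_1}+\omega'$. The nonnegative measure $\omega'$ has mass $(1-\gamma)/\beta$. By Lemma B.5(c), at most $18$ of this mass is on the chain. Since $1/(16m\beta)\ge4$,

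$$\sigma_kv_{t,k}\ge4\gamma-18g+4(1-\gamma)-\frac{18}{16m}\ge2.$$

We now prove by induction that $\pi_t(\mathcal H\setminus R_\sigma)\le\xi$ for all $t$. For $t\le t_0$, this follows from Lemma B.5(a).

For $t>t_0$, the induction hypothesis and (15) give $\|\chi_t\|_\infty\le\xi/(8\beta)\le1/8$. The conditional law of $\pi_t$ on the cube is therefore at most $e^{1/4}$ times the product law proportional to $e^{\langle v_t,s\rangle}$. Under that product law, each bit differs from the corresponding bit of $\sigma$ with probability at most $1/(1+e^4)<0.02$. Hoeffding's inequality gives

$$\pi_t(\mathcal H\setminus R_\sigma)\le e^{1/4}e^{-2(0.08)^2m}\le\xi.$$

Every function on the chain is linear in $\Phi$, so (15) proves (a) for finite $t$. Passing to the limit proves it for $z_\infty$. In the same limit, Lemma B.5(c) gives

$$1-\pi_A^\star(R_\sigma)\le\xi+e^{-1/(256\beta)}\le2\xi,$$

which is (b). ∎
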